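# On the Point-Wise Near-Optimality of Affine Decision Rules in Multi-Stage Distributionally Robust Optimization with Absolute-Value Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-stage distributionally robust optimization problems with fixed and complete recourse, linear state equations, decisions of unrestricted sign and weighted absolute-value costs. We ask how suboptimal affine decision rules can be if the support, the ambiguity set and the dependence between the stages are arbitrary. With $m$ equations per stage, the worst-case gap lies between $\beta$ and $\sqrt m\,\beta$, up to logarithmic factors, where $\beta$ is the best competitive ratio that any nonlinear policy attains against a clairvoyant. For stationary storage systems with $T$ stages, we remove the dependence on $\beta$ and show that the worst-case gap is $\Theta(\sqrt{m\min\{m,\log 2T\}})$. If every activity involves at most two items, as in transshipment networks with gains, it is $\Theta(\log m)$ for every horizon. In these storage systems, $O(\log 2T)$ exponential smoothing filters match the guarantee of the best linear rule up to a universal constant, even if that rule sees the future.

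**Keywords:** Affine Decision Rules; Multi-Stage Problems; Distributionally Robust Optimization.

## 1 Introduction

Multi-stage distributionally robust optimization describes sequential decisions under a partially known stochastic process. Exact solution is usually out of reach, and the standard remedy makes each decision an affine function of the observations to date (Ben-Tal et al., 2004). Little is known about the cost of this restriction when the horizon is long and the uncertainty is dependent over time.

Georghiou et al. (2025) approach this issue through *point-wise* optimality. They identify two-stage problems in which one affine rule is optimal in every scenario, and hence under every ambiguity set. They also observe that a nonlinear objective must be evaluated directly, since an epigraph reformulation can destroy this property. Their conditions are restrictive, and they ask for extensions to multi-stage problems and to weaker notions of optimality.

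This paper develops such an extension. We seek an affine rule whose cost is, along every sample path, within a fixed factor of the cost of a clairvoyant. The best such factor is exactly the worst-case suboptimality of affine rules over all ambiguity sets. Our model has equality constraints and *reversible* decisions, which may take either sign and are charged by absolute value. Examples are transshipments and deviations from a production plan or a target stock. The model neither contains nor is contained in that of Georghiou et al. (2025).

Within this model, our contributions are as follows.

(i) For arbitrary time-varying dynamics with $m$ equations per stage, affine rules attain the best competitive ratio of any nonlinear policy up to a factor $\sqrt m$ times logarithmic terms. The factor $\sqrt m$ cannot be improved.

(ii) For stationary storage systems, we determine the worst-case gap up to a constant. It is at most $7m$ for every horizon. We also show that exponential smoothing attains the best linear guarantee up to a constant in every instance.

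(iii) For stationary storage networks with gains, the gap is $O(\log m)$ for every horizon, and this is tight. The guarantee extends to the design of link and buffer capacities.

Exact optimality results for affine rules in multi-stage robust optimization rely on special supports and low-dimensional dynamics (Bertsimas et al., 2010; Iancu et al., 2013). Murthy and Padmanabhan (2026) give structural conditions for distributionally robust control. For two stages, Leclère (2026) characterizes exactness for all right-hand sides, Qi and Yang (2026) certify it a posteriori, and Bertsimas and Goyal (2012) bound the gap in robust covering problems. We know of no earlier approximation guarantee for multi-stage affine rules that covers arbitrary processes and does not deteriorate with the horizon.

Point-wise guarantees are familiar in other fields. With a single stage, our ratio is essentially a projection constant (Kadec and Snobar, 1971), and in networks it is the competitive ratio of an oblivious routing (Fakcharoenphol et al., 2004; Räcke, 2008). Goel and Hassibi (2023) design competitive linear controllers for quadratic costs. For peak-to-peak criteria, nonlinear controllers can beat linear ones (Stoorvogel, 1995). Our storage problem is a case of convex function chasing, which admits $O(m)$-competitive nonlinear algorithms (Argue et al., 2020; Sellke, 2020). Its network version is related to matching with delays, for which Ashlagi et al. (2017) give a randomized nonlinear $O(\log m)$-competitive algorithm under uniform waiting costs. Our policies are linear and are computed once, by a linear program.

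Section 2 treats general dynamics, Section 3 studies storage systems, Section 4 discusses two applications, and Section 5 concludes. All proofs are in the appendix. The symbol $C$ denotes universal constants that may change between occurrences, and $|\cdot|$ acts entry-wise.

## 2 Near-Optimality of Affine Decision Rules

In stage $t=1,\dots,T$, the decision maker observes $\xi_t$ and then selects $z_t\in\mathbb R^{n_t}$. We consider the problem

$$
\begin{aligned}
\text{minimize}\quad & f_0(x)+\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}\big[f(z(\tilde\xi))\big]\\
\text{subject to}\quad & B_tz_t(\xi)+E_tz_{t-1}(\xi)=g_t(\xi)-A_t(\xi)x\qquad\forall\xi\in\Xi,\ \forall t,\\
& x\in\mathcal X,\quad z_t\text{ depends only on }\xi_1,\dots,\xi_t,
\end{aligned}\tag{1}
$$

where $z_0=0$. The set $\mathcal X$, the support $\Xi$ and the ambiguity set $\mathcal P$ are arbitrary. We assume that the objective is well-defined and that the following conditions hold.

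**(F)** $f_0\ge0$, and $f(z)=\sum_{j=1}^n w_j|z_j|$ with $w>0$ and $n=\sum_tn_t$.

**(A)** $A_t$ and $g_t$ are affine in $\xi_1,\dots,\xi_t$.

**(B)** Each $B_t$ has full row rank and between $1$ and $m$ rows.

**(R)** Each $\rho_{\mathbb P}$ is monotone and positively homogeneous.

Lead times, losses and seasonal data can be encoded in $B_t$, $E_t$ and $w$. Condition (R) covers the expectation, the (conditional) value-at-risk and the worst case. The *affine restriction* of (1) requires $z$ to be affine in $\xi$ and keeps the objective $f$.

We stack the equations as $Bz=r$ and denote the clairvoyant cost by $\mathcal Q(r)=\min\{f(z):Bz=r\}$. A *policy* is a Borel map $F$ with $BF(r)=r$ whose stage-$t$ block depends only on $r_1,\dots,r_t$. Its *ratio* is the least $a$ such that $f(F(r))\le a\,\mathcal Q(r)$ for all $r$. We write

- $\beta$ for the infimum of the ratios of all policies, and
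- $\alpha$ for the least ratio of a *linear rule*, that is, a block lower triangular matrix $R$ with $BR=I$.

Thus $\beta$ measures the value of foresight. By the triangle inequality, $\alpha$ is the value of the linear program

$$
\alpha=\min\big\{a:\ w^\top|RB|\le a\,w^\top,\ R\text{ a linear rule}\big\}.\tag{2}
$$

**Proposition 1.** *Assume (F), (A), (B) and (R), and let $R$ solve (2). For every feasible $(x,z)$ in (1), the affine rule $\xi\mapsto R(g(\xi)-A(\xi)x)$ is feasible with $x$ and has at most $\alpha$ times the objective value of $(x,z)$. Conversely, for every $B$ and $w$ there is an instance of (1) whose affine restriction costs exactly $\alpha$ times the optimal value.*

The worst-case suboptimality of affine rules is therefore $\alpha$. Our first theorem locates this quantity for arbitrary dynamics.

**Theorem 1.** *Under (F) and (B),*
$$
\beta\ \le\ \alpha\ \le\ 37\,\beta\,\sqrt{m\,\ln(2n)\,\ln(eT)}.
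$$

If foresight is very valuable, then some ambiguity set defeats all affine rules. Up to the stated factor, this is the only obstacle: whenever some nonlinear policy is competitive, so is a linear one. The horizon enters only through logarithms, whereas treating (1) as one system with $mT$ equations would suggest a factor of $\sqrt{mT}$. The factor $\sqrt m$ is needed already for $T=1$, where $\beta=1$; see Theorem 3.

**Remark 1 (Reversibility).** If the unit costs of the positive and negative parts of each decision differ by a factor of at most $\theta$, then our guarantees hold with an additional factor $\theta$. This loss is unavoidable. Take the single equation $z_1+z_2=r$, where $z_1$ costs $1$ upwards and $\theta$ downwards and $z_2$ has the opposite costs. Then $\mathcal Q(r)=|r|$, but the costs of any linear rule at $r=1$ and $r=-1$ sum to at least $1+\theta$.

## 3 Near-Optimality of Exponential Smoothing Rules

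We now specialize the model so as to obtain guarantees that do not involve $\beta$.

**(S)** The decisions $z_t=(y_t,s_t)$ consist of activities and stocks, with
$$
s_t=s_{t-1}+Dy_t-r_t,\qquad s_0=0,\qquad f(z)=\sum_{t=1}^T\big(\|y_t\|_c+\|s_t\|_h\big).
$$
Here $D$ is a real matrix with $m$ rows and columns $D_j$, and $\|y\|_c=\sum_jc_j|y_j|$ and $\|s\|_h=\sum_ih_i|s_i|$ with $c,h>0$.

From now on, $w=(c,h)$ denotes the cost vector of one stage. A shock to the demand $r_t$ can be offset by an activity, or it can be carried in stock in the hope that it reverses. The clairvoyant knows which is better.

Let $\tau_k=2^k$ for $k=0,\dots,K=\lceil\log_2T\rceil$. A *smoothing rule* is given by matrices $Y=(Y_0,\dots,Y_K)$ through

$$
\bar r^k_t=(1-1/\tau_k)\,\bar r^k_{t-1}+r_t/\tau_k,\qquad \bar r^k_0=0,\qquad y_t=\sum_kY_k\bar r^k_t .
$$

Such rules are in the tradition of Holt et al. (1960). With $Z=I-D\sum_kY_k$, define the *gain matrix*

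$$
G(Y)=\begin{pmatrix}
\sum_k|Y_kD| & \sum_k\frac{2}{\tau_k}|Y_k|\\[4pt]
\sum_k(\tau_k-1)|DY_kD|+T|ZD|\ \ & \sum_k\frac{2(\tau_k-1)}{\tau_k}|DY_k|+|Z|
\end{pmatrix}
$$

and the linear program

$$
\lambda=\min\big\{a:\ w^\top G(Y)\le a\,w^\top\big\}.\tag{3}
$$

The rule in (3) has $K+1$ coefficient matrices, while a general linear rule has order $T^2$ of them. Let $\alpha^\circ$ denote the least ratio of a linear map $R$ with $BR=I$ that may also use *future* demands.

**Theorem 2.** *Under (S), the smoothing rule that solves (3) has ratio at most $\lambda$, and*
$$
\alpha^\circ\le\alpha\le\lambda\le C\alpha^\circ .
$$

Neither foresight nor time-varying coefficients nor a richer memory can thus improve the point-wise guarantee of a linear rule by more than a constant. Theorem 2 also turns the dynamic problem into a static one, which we can analyze sharply.

**Theorem 3.** *Under (S),*
$$
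\alpha\le\lambda\le7\sqrt{m\,\min\{m,\ \lceil\log_2T\rceil+2\}} .
$$
*Conversely, for all $m$ and $T$ there is an instance of (S) with*
$$
\alpha\ge\alpha^\circ\ge C^{-1}\sqrt{m\,\min\{m,\ \log_2(T+1)\}} .
$$

The worst-case gap grows like $\sqrt{\log T}$ until it saturates at order $m$. By Proposition 1, the upper bound holds for every ambiguity set, including those with arbitrary serial dependence.

## 4 Applications

### 4.1 Transshipment Networks with Gains

Suppose that every activity involves at most two items. This covers transshipment with fixed conversion factors, exchange between two products, and local purchases or disposals. The holding costs may differ arbitrarily between locations.

**Theorem 4.** *Under (S), if every column of $D$ has at most two nonzero entries, then $\alpha\le\lambda\le C\log(2m)$ for all $c$, $h$ and $T$. Conversely, for all $T$ and $k\ge1$ there is an instance in which $D$ is the incidence matrix of a graph with at most $4^k$ nodes and $\alpha\ge k/3$.*

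One linear rule, computed without any information about the demand, is therefore within $O(\log m)$ of the clairvoyant on every demand path of the given length, however long.

### 4.2 Capacity Design

We next impose hard limits $|z_t|\le u$ on activities and stocks. Let $\bar\lambda$ be the supremum of (3) over all $w>0$. The upper bounds of Theorems 3 and 4 apply to $\bar\lambda$.

**Corollary 1.** *Assume (S).*

*(i) For every $u>0$ there is a smoothing rule that keeps $|z_t|\le\bar\lambda u$ for all $t$, on every demand path that a clairvoyant can serve within the limits $u$.*

*(ii) Assume also (A), (R) and $f_0\ge0$. Add to (1) a first-stage capacity vector $u$, the constraints $|z_t(\xi)|\le u$ and the cost $\theta\,w^\top u$, where $\theta\ge0$. Then the affine restriction costs at most $\lambda$ times the optimal value.*

Part (i) is a dynamic counterpart, with buffers, of the single-commodity case of Räcke's (2008) theorem. Part (ii) takes capacity costs proportional to running costs, as does Proposition 5 of Georghiou et al. (2025). That result gives exact optimality for two stages and rectangular supports. Ours gives a factor $O(\log m)$ in reversible networks for any horizon and any support.

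## 5 Conclusion

Point-wise guarantees for affine rules extend to many stages once exactness is relaxed to a ratio. For reversible recourse with absolute-value costs, this ratio is governed by the value of foresight and the number of equations per stage. For stationary storage systems and networks we determined its worst case up to constants.

We do not know whether both logarithms in Theorem 1 are needed. Sign constraints and strongly asymmetric costs lie outside our results, and Remark 1 shows that they call for nonlinear rules.

## Appendix: Proofs

We repeatedly use the following consequence of linear programming duality. The least possible maximum of finitely many convex piecewise linear nonnegative functions equals the supremum, over strictly positive probability vectors $\mu$, of the least possible $\mu$-average of these functions. We call this *averaging*.

**Proof of Proposition 1.** The rule is affine and nonanticipative by (A), and it is feasible since $BR=I$. In every scenario it equals $RBz(\xi)$, so its cost is at most $\alpha f(z(\xi))$. The first claim follows from (R) and $f_0\ge0$.

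For the converse, drop $x$ and let $\xi=(\sigma,r)$, where the scalar $\sigma$ is revealed in stage 1 and $r$ is the right-hand side. Put $r^j=Be_j/w_j$. Choose distinct positive numbers $\sigma_{j,s}$ for $j\le n$ and $s=\pm1$, and let $\Xi$ consist of the points $(\pm\sigma_{j,s},\,s\,r^j)$. We minimize the worst-case cost over $\Xi$. A nonlinear rule reads $(j,s)$ from $|\sigma|$ and plays $s\,e_j/w_j$ at cost $1$.

Let $z^0+\sigma q+Rr$ be a feasible affine rule with worst-case cost $a$. Averaging over the sign of $\sigma$ shows that $z^0\pm Rr^j$ are feasible for $\pm r^j$ and cost at most $a$. Taking half their difference gives $BRr^j=r^j$ and $f(Rr^j)\le a$. The vectors $r^j$ span the space of right-hand sides, so $R$ is a linear rule and $a\ge\alpha$. The gap is thus at least $\alpha$, and it is at most $\alpha$ by the first claim. ∎

The proof of Theorem 1 needs two lemmas on matrices whose rows and columns are grouped by stage. For a cut $c$, the subscript $p$ denotes the stages $\le c$ and $f$ the stages $>c$. The *lower rank* of $X$ is $\max_c\operatorname{rank}X_{fp}$, and its *upper rank* is $\max_c\operatorname{rank}X_{pf}$. Both are subadditive under sums and products; for instance, $(XY)_{fp}=X_{fp}Y_{pp}+X_{ff}Y_{fp}$. We write $\|\cdot\|$ for the spectral norm.

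The first lemma is the maximum entropy completion (Dym and Gohberg, 1981; Davis et al., 1982).

**Lemma 1.** *If $\|X^0\|<1$, then there is an $X$ with $\|X\|<1$ that agrees with $X^0$ strictly above the block diagonal and whose lower rank is at most the upper rank of $X^0$.*

**Proof.** Among the matrices with $\|X\|\le1$ and the prescribed upper part, maximize the determinant of $\Gamma=\begin{pmatrix}I&X\\X^\top&I\end{pmatrix}$. The maximum is positive, so the maximizer has $\Gamma\succ0$ and $\|X\|<1$.

Fix a cut and put $H=X_{pf}=X^0_{pf}$. Take the Schur complement of the principal block $\begin{pmatrix}I&H\\H^\top&I\end{pmatrix}$ of $\Gamma$. Its diagonal blocks do not involve $X_{fp}$, and its off-diagonal block is
$$
X_{fp}+X_{ff}H^\top(I-HH^\top)^{-1}X_{pp}.
$$
All entries of $X_{fp}$ are free. By Fischer's determinant inequality and its equality case, this block vanishes at the maximizer. Hence $\operatorname{rank}X_{fp}\le\operatorname{rank}H$. ∎

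The second lemma is a time-varying relative of the comparison between peak and RMS gains (Boyd and Doyle, 1987).

**Lemma 2.** *Let $P$ be block lower triangular with $\sum_{u\le c\le t}\|P_{tu}\|_F^2\le\kappa$ for all $c=1,\dots,T$. Then all positive unit vectors $a,b$ satisfy $a^\top|P|b\le2\sqrt{\kappa\ln(eT)}$.*

**Proof.** Put $\pi_t=\|a_t\|_2^2+\|b_t\|_2^2$ and $\pi[u,t]=\sum_{c=u}^t\pi_c$, so that $\pi[1,T]=2$. Summing the hypothesis with the weights $\pi_c$ gives $\sum_{u\le t}\pi[u,t]\,\|P_{tu}\|_F^2\le2\kappa$. By the Cauchy–Schwarz inequality,
$$
a^\top|P|b\le\sum_{u\le t}\sqrt{\pi_u\pi_t}\,\|P_{tu}\|_F\le\sqrt{2\kappa}\,\Big(\sum_{u\le t}\frac{\pi_u\pi_t}{\pi[u,t]}\Big)^{1/2}.
$$
For fixed $u$ we have $\sum_{t\ge u}\pi_t/\pi[u,t]\le1+\ln(2/\pi_u)$. Since a distribution on $T$ points has entropy at most $\ln T$, the last sum in the display is at most $2\ln(eT)$. ∎

**Proof of Theorem 1.** Clearly $\beta\le\alpha$. Rescale the variables so that $w=\mathbf 1$, and fix a policy $F$ with ratio at most $\beta'$, where $\beta'>\beta$. Put $\gamma=2\beta'\sqrt{\ln(2n)}$. By averaging, it suffices to find, for each positive probability vector $\mu$, a linear rule with
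$$
\mathbf 1^\top|RB|\mu\le\sqrt{336\,m\ln(eT)}\;\gamma,
$$
because $2\sqrt{336}<37$. Steps 1 and 2 adapt the Gaussian projection and diagonal factorization arguments of Banach space theory (Pisier, 1989, 2012).

*Step 1: Linearization.* Let $\Sigma\succ0$ satisfy $\Sigma_{jj}\le\mu_j^2$, let $z^\star$ be a centered Gaussian vector with covariance $\Sigma$, and put $r=Bz^\star$. By (B), $r$ is nondegenerate. Since $\|F(r)\|_1\le\beta'\|z^\star\|_1$, Minkowski's inequality gives $\mathbb E\|F(r)\|_1^2\le\beta'^2$.

Let $Rr$ be the component-wise $L^2$-projection of $F(r)$ onto the linear functions of $r$. Then $BR=I$. The innovations of $r$ after stage $t$ are centered and independent of $r_1,\dots,r_t$, so $R$ is block lower triangular.

Write $(Rr)_i=\sigma_i\zeta_i$ with $\sigma_i\ge0$ and standard normal $\zeta_i$. Jensen's inequality and $\mathbb Ee^{\zeta_i^2/4}=\sqrt2$ give $\mathbb E\max_i\zeta_i^2\le4\ln(2n)$. Therefore
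$$
\sum_i\sigma_i=\mathbb E\sum_{i:\,\sigma_i>0}F_i(r)\zeta_i\le\mathbb E\Big[\|F(r)\|_1\max_i|\zeta_i|\Big]\le\gamma .
$$

*Step 2: A Euclidean bound.* For a linear rule $R$ and a positive probability vector $\nu$, define
$$
\Phi(R,\nu;\Sigma)=\sum_i\big(RB\Sigma B^\top R^\top\big)_{ii}\big/\nu_i .
$$
This function is jointly convex in $(R,\nu)$ and linear in $\Sigma$. Since $\inf_\nu\sum_i\sigma_i^2/\nu_i=(\sum_i\sigma_i)^2$, Step 1 gives $\inf_{R,\nu}\Phi\le\gamma^2$ for all $\Sigma\succ0$ in the compact convex set $\{\Sigma\succeq0:\Sigma_{jj}\le\mu_j^2\}$. The bound extends to singular $\Sigma$, since $\Phi$ is monotone in $\Sigma$ and we can mix $\Sigma$ with $\operatorname{diag}(\mu_j^2)$.

By the minimax theorem, one pair $(R,\nu)$ satisfies $\Phi\le2\gamma^2$ on the whole set. Put $N=\operatorname{diag}(\nu)$. Semidefinite duality and a small perturbation yield a positive diagonal matrix $\Lambda\succ(RB)^\top N^{-1}RB$ with $\sum_j\Lambda_{jj}\mu_j^2\le3\gamma^2$. Hence
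$$
P^0=N^{-1/2}RB\Lambda^{-1/2}\quad\text{satisfies}\quad\|P^0\|<1 .
$$

*Step 3: Compressing the memory.* Let $W=N^{-1/2}\ker B$, and let $W_t$ consist of the elements of $W$ that vanish before stage $t$. Let $U$ be the matrix whose stage-$t$ columns form an orthonormal basis of $W_t\ominus W_{t+1}$. Then $U$ is block lower triangular, and its columns are an orthonormal basis of $W$.

The lower rank of $U$ is at most $m$. Indeed, the columns of stages $\le c$ span $W\ominus W_{c+1}$. If a vector $v$ in this space satisfies the at most $m$ equations $E_{c+1}(N^{1/2}v)_c=0$, then $(0,v_f)\in W_{c+1}$, and orthogonality forces $v_f=0$.

Next, let $M=LB\Lambda^{-1/2}$ arise from Gram–Schmidt orthonormalization of the rows of $B\Lambda^{-1/2}$ in their natural order. Both $L$ and $M$ are block lower triangular.

The lower rank of $M$ is also at most $m$. Indeed, let $v$ lie in the span of the rows of $M$ of stages $>c$, and expand $v$ in the rows of $B\Lambda^{-1/2}$. If the at most $m$ coefficients of stage $c+1$ vanish, then $(v_p,0)$ is a combination of rows of stages $\le c$. Since $v$ is orthogonal to those rows, $v_p=0$.

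The matrix $X^0=U^\top P^0M^\top$ has norm below $1$ and upper rank at most $m+0+m$. Take $X$ from Lemma 1 and put
$$
R'=R+N^{1/2}U(X-X^0)L .
$$
This is a linear rule, because $X-X^0$ is block lower triangular and $BN^{1/2}U=0$. Using $P^0M^\top M=P^0$, we obtain
$$
P:=N^{-1/2}R'B\Lambda^{-1/2}=(I-UU^\top)P^0+UXM ,
$$
and hence $\|P\|\le2$.

Since $RB-I$ maps into $\ker B$, the first summand equals $(I-UU^\top)N^{-1/2}\Lambda^{-1/2}$. It therefore has lower rank at most $m$. The second summand has lower rank at most $m+2m+m$. Finally, each block column of $P$ has rank at most $2m$, because this is true of $B$. The submatrix of $P$ with rows of stages $\ge c$ and columns of stages $\le c$ thus has rank at most $7m$, and its squared Frobenius norm is at most $28m$.

*Step 4: Conclusion.* Put $a_i=\sqrt{\nu_i}$ and $b_j=\sqrt{\Lambda_{jj}}\,\mu_j$, so that $\|a\|_2=1$ and $\|b\|_2\le\sqrt3\gamma$. Lemma 2 gives
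$$
\mathbf 1^\top|R'B|\mu=a^\top|P|b\le\sqrt3\,\gamma\cdot2\sqrt{28\,m\ln(eT)},
$$
which is the required bound. Letting $\beta'\downarrow\beta$ completes the proof. ∎

**Lemma 3.** *Assume (S). If the demand $r$ is served by some plan $z^\star$, then the smoothing rule $Y$ produces the plan $z_t=\sum_{u\le t}P_{t-u}z^\star_u$, where the matrices $P_\ell$ depend only on $Y$ and $D$ and satisfy $\sum_{\ell=0}^{T-1}|P_\ell|\le G(Y)$.*

**Proof.** The recursion gives $\sum_{u\le t}(r_u-\bar r^k_u)=(\tau_k-1)\bar r^k_t$. Hence
$$
s_t=-\sum_k(\tau_k-1)DY_k\bar r^k_t-Z\sum_{u\le t}r_u .
$$
One unit of activity $j$ in $z^\star$ corresponds to a single demand $D_j$. The resulting $\bar r^k_t$ are multiples of $D_j$ whose coefficients have absolute sum at most $1$, and the cumulative demand equals $D_j$ for at most $T$ stages.

One unit of stock $i$ corresponds to the demand $-e_i$ followed by $e_i$. The resulting $\bar r^k_t$ are multiples of $e_i$ whose coefficients have absolute sum at most $2/\tau_k$, and the cumulative demand is nonzero for one stage. These estimates give the two block columns of $G(Y)$. ∎

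**Proof of Theorem 2.** Lemma 3 shows that the rule from (3) has ratio at most $\lambda$, so $\alpha^\circ\le\alpha\le\lambda$. It remains to prove $\lambda\le C\alpha^\circ$. We use a dyadic decomposition in the spirit of real interpolation (Bergh and Löfström, 1976).

Let $y_t=\sum_uH_{tu}r_u$ and $s_t=\sum_uS_{tu}r_u$ be a linear map with ratio $a$, and set $H_{tu}=S_{tu}=0$ for $t\le0$. Then
$$
DH_{tu}-S_{tu}+S_{t-1,u}=\delta_{tu}I\qquad\text{for all }t\le T .
$$
Apply the map to a single demand $D_j$, to the demand $-e_i$ followed by $e_i$, and to a single demand $e_i$. The clairvoyant costs are at most $c_j$, $h_i$ and $Th_i$, so
$$
\begin{aligned}
\textstyle\sum_t\big(\|H_{tu}D_j\|_c+\|S_{tu}D_j\|_h\big)&\le a\,c_j,\\
\textstyle\sum_t\big(\|(H_{t,u+1}-H_{tu})e_i\|_c+\|(S_{t,u+1}-S_{tu})e_i\|_h\big)&\le a\,h_i\qquad(u<T),\\
\textstyle\sum_t\big(\|H_{tu}e_i\|_c+\|S_{tu}e_i\|_h\big)&\le a\,Th_i .
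\end{aligned}\tag{4}
$$
If $T\le3$, take $Y_0=\sum_tH_{t1}$ and $Y_k=0$ otherwise. Then $Z=-S_{T1}$, and (4) gives $\lambda\le6a$.

Let $T\ge4$ and $L=\lfloor T/2\rfloor$. For integers $\ell\le L$, define
$$
H(\ell)=\frac1L\sum_{u=1}^LH_{u+\ell,u},\qquad S(\ell)=\frac1L\sum_{u=1}^LS_{u+\ell,u},
$$
and write $\nabla H(\ell)=H(\ell)-H(\ell-1)$. Then $DH(\ell)=\nabla S(\ell)+\delta_{\ell0}I$. Moreover,
$$
L\,\nabla H(\ell)=\sum_{u=1}^{L-1}(H_{u+\ell,u}-H_{u+\ell,u+1})+H_{L+\ell,L}-H_{\ell,1},
$$
and the same identity holds for $S$. Since $T\le3L$, the bounds (4) imply
$$
\sum_{\ell\le L}\big(\|H(\ell)D_j\|_c+\|S(\ell)D_j\|_h\big)\le a\,c_j,\qquad
\sum_{\ell\le L}\big(\|\nabla H(\ell)e_i\|_c+\|\nabla S(\ell)e_i\|_h\big)\le7a\,h_i.\tag{5}
$$

Let $k^\star$ be the largest $k$ with $2\tau_k\le L$, so that $T\le8\tau_{k^\star}$. Fix a smooth function $\Theta$ with $\Theta(x)=x$ on $[-1,1]$ and $\Theta=0$ outside $(-2,2)$. Put $\Theta_k(\ell)=\tau_k\Theta(\ell/\tau_k)$ and $\Theta_{-1}=0$. With $\Delta$ the forward difference, define
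$$
\varphi_k=\Theta_k-\Theta_{k-1},\qquad\chi_k=\Delta\varphi_k,\qquad\eta=\Delta\Theta_{k^\star}=\sum_{k\le k^\star}\chi_k .
$$
Then $|\varphi_k|\le C\tau_k$, $|\chi_k|\le C$ and $|\Delta\chi_k|\le C/\tau_k$. For $k\ge1$, the function $\varphi_k$ vanishes unless $\tau_k/2<|\ell|<2\tau_k$, and $\chi_k(0)=0$. Every $\ell$ thus lies in a bounded number of supports, and
$$
\sum_k\big(|\varphi_k|/\tau_k+|\chi_k|+\tau_k|\Delta\chi_k|\big)\le C,\qquad|\eta|+T|\Delta\eta|\le C,\qquad\eta(0)=1.\tag{6}
$$

Set $Y_k=\sum_\ell\chi_k(\ell)H(\ell)$ for $k\le k^\star$ and $Y_k=0$ otherwise. Summation by parts gives
$$
\begin{aligned}
Y_k&=\textstyle\sum_\ell\chi_k(\ell)H(\ell)&&=-\textstyle\sum_\ell\varphi_k(\ell)\nabla H(\ell),\\
DY_k&=-\textstyle\sum_\ell\Delta\chi_k(\ell)S(\ell)&&=\textstyle\sum_\ell\chi_k(\ell)\nabla S(\ell)\qquad(1\le k\le k^\star),\\
Z&=\textstyle\sum_\ell\Delta\eta(\ell)S(\ell)&&=-\textstyle\sum_\ell\eta(\ell)\nabla S(\ell).
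\end{aligned}
$$
Insert the first expression of each line into the first block column of $G(Y)$, and the second expression into the second block column. The terms with $DY_0$ have the coefficient $\tau_0-1=0$. Now (5) and (6) yield $w^\top G(Y)\le Ca\,w^\top$. ∎

**Proof of Theorem 3.** *Upper bound.* Rescale the activities and items so that $w=\mathbf 1$. By averaging, it suffices to bound $\min_Y\mathbf 1^\top G(Y)\mu$ for a positive probability vector $\mu$. Write $\sqrt\mu=(u,v)$ according to activities and stocks, and put $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$.

Take a singular value decomposition $\tilde D=V^{-1}DU=\sum_{l=1}^m\sigma_lp_lq_l^\top$, where the $p_l$ are an orthonormal basis of $\mathbb R^m$. Assign $l$ to the least class $k\le K$ with $\sigma_l\ge1/\tau_k$, and to the class $\infty$ if there is none. Let $m_k$ be the size of class $k$, and put
$$
\tilde Y_k=\sum_{l\in\text{class }k}\sigma_l^{-1}q_lp_l^\top,\qquad Y_k=U\tilde Y_kV^{-1}.
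$$
Then $\tilde Z=V^{-1}ZV$ is the orthogonal projector onto the $p_l$ of class $\infty$.

Each term of $G(Y)$ contributes to $\mathbf 1^\top G(Y)\mu$ an amount $a^\top|X|b\le\|X\|_F$, where $a,b\in\{u,v\}$ and $X$ is one of
$$
\tilde Y_k\tilde D,\quad\tfrac2{\tau_k}\tilde Y_k,\quad(\tau_k-1)\tilde D\tilde Y_k\tilde D,\quad\tfrac{2(\tau_k-1)}{\tau_k}\tilde D\tilde Y_k,\quad T\tilde Z\tilde D,\quad\tilde Z .
$$
The first four matrices have rank at most $m_k$ and spectral norms at most $1,2,2,2$. The last two have rank at most $m_\infty$ and norm at most $1$. The total is at most $7\sum_k\sqrt{m_k}$. At most $\min\{m,K+2\}$ classes are nonempty, so the Cauchy–Schwarz inequality gives the claim.

*Lower bound.* Let $q$ be the largest power of two not exceeding $\min\{m,\log_2(T+1)\}$, and let $p$ be the largest power of two not exceeding $m/q$. We construct an instance with $pq$ items. Adding zero rows to $D$ does not decrease $\lambda$.

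Let $a_0,\dots,a_{q-1}$ be the columns of an orthogonal Hadamard matrix of order $q$, and let $H$ be an orthogonal Hadamard matrix of order $p$. Put $w=\mathbf 1$ and
$$
\Psi_l=a_la_l^\top\otimes H,\qquad\Pi_l=a_la_l^\top\otimes I,\qquad D=\sum_{l=0}^{q-1}2^{-l}\Psi_l .
$$
Every entry of $\Psi_l$ has modulus $\varepsilon=1/(q\sqrt p)$. We also have $\sum_l\Pi_l=I$, $\Pi_lD=2^{-l}\Psi_l$ and $\Pi_l=2^lD\Psi_l^\top$. Let $\langle X\rangle$ denote the sum of the absolute entries of $X$. For all matrices $X$,
$$
|\operatorname{tr}(\Pi_lDX)|\le\varepsilon2^{-l}\langle X\rangle,\qquad|\operatorname{tr}(X\Pi_l)|\le\varepsilon2^l\langle XD\rangle .
$$

Let $Y$ solve (3). Using the first estimate for $l\ge k$ and the second for $l<k$, we find
$$
\operatorname{tr}(DY_k)\le\varepsilon\Big(\tfrac2{\tau_k}\langle Y_k\rangle+(\tau_k-1)\langle DY_kD\rangle\Big).
$$
The second estimate and $2^q-1\le T$ also give $\operatorname{tr}Z\le\varepsilon T\langle ZD\rangle$. Since $I=Z+\sum_kDY_k$, it follows that
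$$
pq\le\varepsilon\,\mathbf 1^\top G(Y)\mathbf 1\le2pq\,\varepsilon\lambda .
$$
Hence $\lambda\ge q\sqrt p/2\ge\frac14\sqrt{m\min\{m,\log_2(T+1)\}}$, and Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** *Upper bound.* Define a norm on $\mathbb R^m$ by
$$
\mathsf N(v)=\min\{\|y\|_c+T\|s\|_h:\ Dy+s=v\}.
$$
It satisfies $\mathsf N(D_j)\le c_j$ and $\mathsf N(v)\le T\|v\|_h$.

We first show that $\lambda\le11a$ whenever there is a finite decomposition $I=\sum_\pi v_\pi\phi_\pi^\top$ with $v_\pi\neq0$ and
$$
\sum_\pi|\phi_\pi^\top D_j|\,\mathsf N(v_\pi)\le a\,c_j,\qquad\sum_\pi|\phi_\pi^\top e_i|\,\|v_\pi\|_h\le a\,h_i\qquad\forall i,j.\tag{7}
$$
For $v=v_\pi$, choose $(y,s)$ attaining $\mathsf N(v)$. Let $k$ be least with $\tau_k\ge\theta:=\mathsf N(v)/\|v\|_h$; it exists since $\theta\le T$. Then $\tau_k-1\le2\theta$ and $\|s\|_h\le\|v\|_h$, and hence $\|Dy\|_h\le2\|v\|_h$. It follows that
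$$
\|y\|_c+(\tau_k-1)\|Dy\|_h\le5\,\mathsf N(v)\le5\tau_k\|v\|_h .
$$
Add $y\phi_\pi^\top$ to $Y_k$. Doing this for all $\pi$ makes $Z$ the sum of the matrices $s\phi_\pi^\top$. The entries of $w^\top G(Y)$ are then at most $6a\,c_j$ and $11a\,h_i$, as claimed.

To construct the decomposition, put $x_i=e_i/\mathsf N(e_i)$ and $\mathcal V=\{0,\pm x_1,\dots,\pm x_m\}$. We apply the theorem of Fakcharoenphol et al. (2004) to the metric space $(\mathcal V,\mathsf N)$. It provides random nested partitions indexed by levels $q\in\mathbb Z$, with the following properties. The parts at level $q$ have diameter at most $2^q$. The partition is trivial for large $q$. The least level $q(x,x')$ at which distinct points $x,x'$ share a part satisfies
$$
\mathbb E\,2^{q(x,x')}\le C\log(2m)\,\mathsf N(x-x').
$$

Order $\mathcal V$ by the *class* $\lceil\log_2\|x\|_h\rceil$, with $0$ first and ties broken by an independent uniform permutation. Let $\omega_q(x)$ be the first point in the level-$q$ part of $x$. This sequence leads from $x$ to $0$.

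For an ordered pair $\pi=(z,z')$ of distinct points, put $v_\pi=z-z'$. Let $F_\pi(x)$ be the expected number of levels $q$ with $(\omega_q(x),\omega_{q+1}(x))=\pi$. Then $\sum_\pi F_\pi(x)v_\pi=x$. The sequences of $x$ and $x'$ agree from level $q(x,x')$ onwards, and the step from level $q$ has length at most $2^{q+1}$. Therefore
$$
\sum_\pi|F_\pi(x)-F_\pi(x')|\,\mathsf N(v_\pi)\le4\,\mathbb E\,2^{q(x,x')}\le C\log(2m)\,\mathsf N(x-x').\tag{8}
$$

Next, condition on the partitions and list the points of one class in the order in which they join the part of $x$. The $l$-th point can occur in the sequence $\omega_q(x)$ only if it wins the tie-break against the previous $l-1$, which has probability $1/l$. Each class thus contributes at most $C\log(2m)$ points in expectation. Only classes up to that of $x$ occur, so summing a geometric series gives
$$
\sum_\pi F_\pi(x)\,\|v_\pi\|_h\le C\log(2m)\,\|x\|_h .\tag{9}
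$$

Define $\phi_\pi$ by $\phi_\pi^\top x_i=\frac12(F_\pi(x_i)-F_\pi(-x_i))$. The same formula then holds for every $x\in\mathcal V$, and $\sum_\pi v_\pi\phi_\pi^\top=I$. The second condition in (7) follows from (9) with $a=C\log(2m)$.

For the first condition, write $D_j=bx-b'x'$ with $x,x'\in\mathcal V\setminus\{0\}$ and $b\ge b'\ge0$. This is possible because $D_j$ has at most two nonzero entries. Since $\mathsf N(x)=\mathsf N(x')=1$, we have $b-b'\le\mathsf N(D_j)$ and hence $b'\mathsf N(x-x')\le2\mathsf N(D_j)$. Now apply (8) to both terms of
$$
D_j=b'(x-x')+(b-b')(x-0),
$$
and to their negatives. This gives (7) with $a=C\log(2m)$.

*Lower bound.* We use the diamond graphs, whose projection constants were studied by Dilworth et al. (2018). Start from one arc, and $k$ times replace every arc by two parallel directed paths of length two. The resulting graph has at most $4^k$ nodes. Its arcs are the words in $\{1,2,3,4\}^k$, where $1,2$ label one path and $3,4$ the other. Let $D$ be its incidence matrix and $c=\mathbf 1$.

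Suppose that $\alpha<k/3$ for every $h=\theta\mathbf 1$. In the notation of (4), the matrices $P_\theta=\sum_tH_{t1}D$ have columns of $1$-norm at most $k/3$ and vanish on $\ker D$. Moreover, $DP_\theta-D=S_{T1}D\to0$ as $\theta\to\infty$. A limit point $P$ has columns of $1$-norm at most $k/3$, and $I-P$ is a projection onto $\ker D$.

Define a matrix $\Omega$ on the arcs with zero diagonal. For distinct words $e,e'$, set $\Omega_{ee'}=1$ if their first differing letters label the same path, and $\Omega_{ee'}=-\frac12$ otherwise. For a word $\omega$ of length $k-l$ with $1\le l\le k$, let $g_\omega$ equal $1$ on the arcs with prefix $\omega1$ or $\omega2$, equal $-1$ on those with prefix $\omega3$ or $\omega4$, and vanish elsewhere.

These $(4^k-1)/3$ vectors are orthogonal circulations, and by counting dimensions they span $\ker D$. Every diagonal block of $\Omega$ defined by a prefix has zero row sums, so $\Omega g_\omega=2\cdot4^{l-1}g_\omega$. Consequently,
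$$
-\operatorname{tr}(\Omega P)=\operatorname{tr}\big(\Omega(I-P)\big)=\sum_{l=1}^k4^{k-l}\cdot2\cdot4^{l-1}=\frac{k\,4^k}{2}.
$$
The entries of $\Omega$ are bounded by $1$, so the left-hand side is at most $k\,4^k/3$. This is a contradiction. ∎

**Proof of Corollary 1.** By Lemma 3, $|z^\star_t|\le u$ for all $t$ implies $|z_t|\le G(Y)u$ for all $t$.

For (i), fix a positive probability vector $\mu$ and put $w_i=\mu_i/u_i$. The solution of (3) for this $w$ satisfies $\sum_i\mu_i(G(Y)u)_i/u_i\le\bar\lambda$. By averaging, one $Y$ satisfies $G(Y)u\le\bar\lambda u$.

For (ii), let $(x,u,z^\star)$ be feasible and let $Y$ solve (3). Keep $x$, install the capacities $G(Y)u$, and apply the smoothing rule to $g(\xi)-A(\xi)x$. This solution is affine and feasible. Its capacity cost is at most $\lambda\theta\,w^\top u$, and its running cost is at most $\lambda f(z^\star(\xi))$ in every scenario. The claim follows from (R) and $f_0\ge0$. ∎
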